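# ONE MODEL, NO PROMISE: THE COST OF CERTIFYING NASH EQUILIBRIA WHEN A LOW-RANK MODEL MAY BE WRONG

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate computed from a model class can be small and false when the class omits the true environment. We study the cost of preventing this in discounted zero-sum Markov games with $S$ states, known normalized rewards, and reset access. The learner receives a finite class $\mathcal M$ of rank-$d$ kernels. Its Nash-gap certificate must be valid for every true kernel, and at most $\epsilon$ when the truth lies in $\mathcal M$, each with probability $0.9$. Let $K\ge2$ be the larger action count, let $\gamma\ge1/2$, and set $\alpha=\log K/\log(1/\gamma)$. We show that the number of transitions is governed by

$$\frac{\sqrt S}{\epsilon^2}+\min\left\{\frac{\sqrt S}{\epsilon^{\alpha}},\ \frac{S^{1-1/(2\alpha)}}{\epsilon}\right\}.$$

The upper bound holds for every class, up to a factor $\mathrm{poly}(d,K,(1-\gamma)^{-1},\log(S/\epsilon))\log(2|\mathcal M|)$. The lower bound holds for large $S$ and $\epsilon\le1/100$, up to a factor $K\,\mathrm{polylog}\,S$. It needs only a one-model class, with model and truth both of rank at most $\log_2S+1$. Both bounds rescale $\epsilon$ by a constant. The second term creates two additional accuracy regimes exactly when $K\gamma^2>1$. When both players have at least two actions, a policy-uniform value envelope around a model in the class instead costs $S/\epsilon^2$, up to the same factors.

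## 1 Introduction

A learner reports a policy pair and a small bound on its Nash gap. Should the bound be believed if the learner's model class might be wrong? We cannot expect a good pair in that case, but we can ask the learner not to certify a bad one.

Anonymous (2027) certifies equilibria of discounted low-rank games by solving two confidence games around one fitted model. The interaction bound does not depend on the number of states, and it assumes that the class contains the truth. Appendix H.10 of that paper tests this assumption with rank-preserving perturbations and calibrated constants. The value envelope fails under mild perturbations, and the Nash certificate fails under stronger ones. No guarantee is given for this setting.

We determine how far such a guarantee can go. A *sound* certificate must be valid for every kernel, but needs to be small only for kernels in the class. With $\alpha=\log K/\log(1/\gamma)$, its cost is described by

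$$F(S,\epsilon):=\frac{\sqrt S}{\epsilon^2}+\min\left\{\frac{\sqrt S}{\epsilon^{\alpha}},\ \frac{S^{1-1/(2\alpha)}}{\epsilon}\right\}.\tag{1}$$

The first term is the classical cost of testing a distribution. It dominates when $K\gamma^2\le1$. When $K\gamma^2>1$, there are three regimes:

| Accuracy | Order of $F(S,\epsilon)$ |
|---|---|
| $\epsilon\ge S^{-1/(2\alpha)}$ | $\sqrt S/\epsilon^{\alpha}$ |
| $S^{-1/2+1/(2\alpha)}\le\epsilon\le S^{-1/(2\alpha)}$ | $S^{1-1/(2\alpha)}/\epsilon$ |
| $\epsilon\le S^{-1/2+1/(2\alpha)}$ | $\sqrt S/\epsilon^2$ |

The default experiments of Anonymous (2027) have $K=3$ and $\gamma=0.9$. These values give $\alpha\approx10.4$ and a middle rate of about $S^{0.95}/\epsilon$.

Our contributions are:

- **A lower bound across all three regimes.** A deviation of length $h$ can stay hidden from every adaptive learner for about $\sqrt S K^h$ episodes, up to nearly $S$ episodes. This gives (1) for a one-model class and a true kernel of logarithmic rank (Theorem 8).
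- **A matching certifier.** Two kinds of identity test attain (1) for every finite low-rank class, up to the factors stated in Theorem 7.
- **The cost of a sound envelope.** An envelope centered in the class costs $S/\epsilon^2$, already at rank five (Theorem 10). In the hard instances, every tight envelope is false while an equilibrium of the model remains exact.

**Closest related work.** Our requirement adapts testable learning (Rubinfeld & Vasilyan, 2023) to policy certificates (Dann et al., 2019). Huang & Cheng (2026) give near-optimal rates for realizable low-rank MDPs and leave misspecified classes open. Agarwal et al. (2020) show that *finding* a good policy without realizability takes $\Omega(S)$ samples. That bound does not apply to a learner that may decline to certify.

Combination locks with hidden decoders come from lower bounds for agnostic policy learning (Sekhari et al., 2021; Jia et al., 2023; see also Krishnamurthy et al., 2025). Those constructions make the observation space large enough to conceal the decoder. Obtaining the exponent of $S$ requires us to analyze a learner that sees many repeated states and acts on them. Our comparison of the posterior with a model on trees follows an idea of Mossel et al. (2015). The term $\sqrt S/\epsilon^2$ comes from distribution testing (Paninski, 2008; Daskalakis et al., 2018). The exponent $\alpha$ and the threshold $K\gamma^2=1$ also occur in open-loop planning (Bubeck & Munos, 2010). We know of no published bound that gives the second term of (1).

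## 2 Problem and Certification Protocol

We use the games of Anonymous (2027). There are $S$ states, and the players have $A$ and $B$ actions. Let $K=\max\{A,B\}\ge2$, $J=AB$, $\gamma\in[1/2,1)$, and $H=(1-\gamma)^{-1}$. Then $\alpha\ge1$ and $\gamma=K^{-1/\alpha}$. The reward $r\in[0,1-\gamma]$ and the initial law $d_0$ are known. Write $v^\kappa_{P,c}$ for the discounted return of a stationary joint policy $\kappa$ under kernel $P$ and payoff $c$. For a stationary pair,

$$\mathrm{Gap}_P(\pi,\nu)=\max_{\pi'}v^{\pi',\nu}_{P,r}-\min_{\nu'}v^{\pi,\nu'}_{P,r}.$$

The learner receives a finite class $\mathcal M$ of kernels, each with rows spanning at most $d$ dimensions. It controls both players under an unknown kernel $P^\star$ and may reset to $d_0$ at any time. Its *budget* is a deterministic bound on the number of transitions.

**Definition 1 (Sound certifier).** *A sound $\epsilon$-certifier returns a stationary pair $(\pi,\nu)$ and a number $\widehat\Delta$ such that:*

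1. *(Validity) for every kernel $P^\star$, $\Pr[\mathrm{Gap}_{P^\star}(\pi,\nu)\le\widehat\Delta]\ge0.9$;*
2. *(Tightness) for every $P^\star\in\mathcal M$, $\Pr[\widehat\Delta\le\epsilon]\ge0.9$.*

**Definition 2 (Sound envelope certifier).** *A sound $\epsilon$-envelope certifier returns a stationary pair, a model $M\in\mathcal M$, a bonus $b\ge0$, and a residual $\zeta\ge0$. Its validity event is*

$$v^\kappa_{M,r-b}-\zeta\le v^\kappa_{P^\star,r}\le v^\kappa_{M,r+b}+\zeta\quad\text{for all stationary joint }\kappa.\tag{2}$$

*Its tightness requirement applies to*

$$\widehat\Delta=\max_{\pi'}v^{\pi',\nu}_{M,r+b}-\min_{\nu'}v^{\pi,\nu'}_{M,r-b}+2\zeta.\tag{3}$$

Equations (2) and (3) are the envelope and certificate of Anonymous (2027, Definition 4 and Proposition 6).

Our lower bounds use only *block kernels of rank at most $d$*, whose rows are mixtures of at most $d$ distributions with disjoint supports. These satisfy the factor normalization in Assumption 2 of that paper.

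Throughout, $c$ and $C$ are positive universal constants, and $D(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2$ is the squared Hellinger distance. We use $\mathrm{TV}^2\le2D$ and three inequalities proved in Appendix A.1:

$$\mathbb E_pf\le2\mathbb E_qf+4D(p,q)\qquad(0\le f\le1),\tag{4}$$

$$\mathbb E_{x\sim p_X}D(p_{Y|x},q_{Y|x})\le4D(p_{XY},q_{XY}),\tag{5}$$

$$\textstyle\sum\big(p-(1+1/h)q\big)_+\le12hD(p,q)\qquad(h\ge1).\tag{6}$$

## 3 Certification from Two Kinds of Tests

Fix a model $M$, its value function $V\in[0,1]$, and a stationary pair $(\pi,\nu)$ that is a saddle point of $M$ at every state. Set

$$h=\left\lceil\frac{\log(4/\epsilon)}{\log(1/\gamma)}\right\rceil,\qquad\bar d=d+1.$$

We describe an audit of the maximizer's deviations. The minimizer's audit exchanges the players and replaces $r,V$ by $1-\gamma-r,\,1-V$. In this section the opponent always plays $\nu$, and $P$ and $M$ denote the true and model kernels averaged over $\nu$.

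### 3.1 The audit experiment

**Lemma 3 (Covering roll-in).** *There is a randomized roll-in of fewer than $h$ steps, determined by $M$, whose final state has a law $\rho_M$ under $M$ satisfying*

$$\Pr\nolimits_{M,\pi'}(s_t=\cdot)\le\bar d\,\rho_M\qquad\text{for all stationary }\pi'\text{ and }t<h.$$

*The same holds for joint policies when neither player is fixed.*

*Proof.* This is the barycentric spanner of Awerbuch & Kleinberg (2008). The state laws of deterministic time-dependent policies at times $t<h$ form a finite set spanning at most $\bar d$ dimensions. Choose from it a basis of largest absolute determinant. By Cramer's rule, every member has coefficients in $[-1,1]$, so it is pointwise at most the sum of the basis. Randomized policies give convex combinations of members. The roll-in realizes a uniformly chosen basis element. □

An *audit episode* runs this roll-in to a state $x_0$ and then takes $h$ uniform actions, producing $x_0,a_0,x_1,\dots,x_h$. For $j<h$, it draws $Y_j\sim\mathrm{Bernoulli}(V(x_{j+1}))$. For a tolerance $\eta>0$, we compare the laws under $P$ and $M$ through two conditions:

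- **Value condition.** For each $j<h$, the two laws of $(x_j,a_j,Y_j)$ have $D\le\eta$.
- **Transition condition.** The two laws of $(x_0,a_0,x_1)$ have $D\le\eta\sqrt S$.

The domains have at most $2SK$ and $S^2K$ points. The tolerances are chosen so that both conditions cost the same to test.

### 3.2 The two conditions bound every deviation

**Lemma 4 (Audit-to-gap reduction).** *Under both conditions, $G:=\max_{\pi'}v^{\pi',\nu}_{P^\star,r}-\mathbb E_{d_0}V$ satisfies*

$$G\le\gamma^h+\sqrt{20\bar d\eta}\,\sum_{t=1}^h(\gamma\sqrt K)^t.\tag{7}$$

*If $\alpha\ge2$, it also satisfies*

$$G\le\gamma^h+h\sqrt{55\bar dK\eta}+131\,\bar dKh^3\,\eta\,S^{1/2-1/(2\alpha)}.\tag{8}$$

*Proof.* Let $\delta=(P-M)V$, so $|\delta|\le1$. The saddle property gives $r(s,a,\nu)+\gamma MV(s,a)\le V(s)$. Telescoping along the true trajectory of a best response $\pi'$ yields

$$G\le\gamma^h+\sum_{t<h}\gamma^{t+1}\,\mathbb E|\delta(s_t,a_t)|.\tag{9}$$

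Let $\rho_j$ be the true law of $(x_j,a_j)$. Let $\tilde\rho_j$ be its law when the roll-in follows $M$ and the later steps follow $P$. The value condition and (5) give $\mathbb E_{\rho_j}\delta^2\le8\eta$. Data processing gives $D(\tilde\rho_j,\rho_j)\le D(\tilde\rho_0,\rho_0)\le\eta$. By (4),

$$\mathbb E_{\tilde\rho_j}\delta^2\le20\eta.\tag{10}$$

Since $d_0\le\bar d\rho_M$, the law of $(s_t,a_t)$ is at most $\bar dK^{t+1}\tilde\rho_t$. Cauchy–Schwarz, (9), and (10) prove (7).

For (8), split $P$ into $\min\{P,(1+1/h)M\}$ and a nonnegative remainder. Call a transition drawn from the remainder an *escape*. Write the law of $(s_t,a_t)$ as $\omega_t+\sum_{u<t}\omega_{u,t}$. Here $\omega_t$ is the part with no escape, and $\omega_{u,t}$ is the part whose first escape leaves $s_u$.

Lemma 3 and $(1+1/h)^t\le e$ give $\omega_t\le e\bar dK\tilde\rho_0$. Hence $\int|\delta|\,d\omega_t\le\sqrt{55\bar dK\eta}$.

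By (6), (5), and the transition condition, the mass of $\omega_{u,t}$ is at most

$$e\bar dK\cdot12h\cdot4\eta\sqrt S\le131\,\bar dKh\,\eta\sqrt S.$$

With $j=t-u$, we also have $\omega_{u,t}\le e\bar dK^{j+1}\tilde\rho_j$. Bounding the integral by the mass, or by Cauchy–Schwarz and (10), gives

$$\int|\delta|\,d\omega_{u,t}\le131\,\bar dKh\,\eta\sqrt S\,\min\big\{1,(K^j/\sqrt S)^{1/2}\big\}.$$

For $\alpha\ge2$, the minimum is at most $(K^j/\sqrt S)^{1/\alpha}=\gamma^{-j}S^{-1/(2\alpha)}$. The discount in (9) cancels $\gamma^{-j}$. Summing over $u<t<h$ proves (8). □

Thus the transition condition limits how often a deviator can leave the model's coverage. The value condition limits what it gains in the steps just after leaving, and discounting controls the later steps.

## 4 Fit, Solve, and Audit

We use one result from distribution testing.

**Lemma 5 (Daskalakis et al., 2018, Theorem 1, with majority amplification).** *Let $q$ be a known distribution on $k$ points, and let $\eta\in(0,1)$ and $\delta\le1/3$. With $O(\sqrt k\log(1/\delta)/\eta)$ independent samples from $p$, one can distinguish $p=q$ from $D(p,q)\ge\eta$ with error probability at most $\delta$.*

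A fitted model need not equal the truth, even under realizability. We therefore fit until the model's own audit cannot tell the two apart.

**Lemma 6 (Fitting for an audit).** *Assign to each $M\in\mathcal M$ an experiment $E_M$ consisting of $n$ independent episodes of at most $T$ transitions. There is a procedure with budget*

$$n\cdot\mathrm{poly}(d,J,T,\log(2n))\log(2|\mathcal M|)$$

*that always returns some $M\in\mathcal M$. If $P^\star\in\mathcal M$, then with probability at least $0.98$, the laws of $E_M$ under $M$ and $P^\star$ are within total variation $0.04$.*

Appendix A.2 gives the proof.

**Algorithm 1** (Fit, solve, and audit)

1. Set $\eta=\sqrt S/\big(C\bar dKh^3F(S,\epsilon/4)\big)$, with $C$ sufficiently large.
2. Let $E_M$ consist of $\lceil C\sqrt{SK}\log(2h)/\eta\rceil$ audit episodes for each player.
3. Obtain $M$ from Lemma 6, together with its saddle pair $(\pi,\nu)$.
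4. Run $E_M$ with fresh samples. Apply Lemma 5 to each of the $2(h+1)$ laws in Section 3.1, with error $1/(100(h+1))$. Skip a test whose tolerance is at least one.
5. Return $(\pi,\nu)$. Set $\widehat\Delta=\epsilon$ if every test accepts, and $\widehat\Delta=1$ otherwise.

## 5 Statistical Guarantees: Matching Rates

Write $\mathfrak P$ for a factor $\mathrm{poly}(d,K,H,\log(S/\epsilon))\log(2|\mathcal M|)$ with a universal polynomial.

**Theorem 7 (Upper bound).** *For every game and class as in Section 2 and every $\epsilon\le1/2$, Algorithm 1 is a sound $\epsilon$-certifier with budget $\mathfrak P\cdot F(S,\epsilon/4)$.*

*Proof.* Suppose that both conditions hold for a player. We have $\gamma^h\le\epsilon/4$, and we check that the other terms in Lemma 4 total at most $\epsilon/4$. In every case, $\eta\le\epsilon^2/(C\bar dKh^3)$.

- If $\alpha\le2$, then $\gamma\sqrt K\le1$, and (7) suffices.
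- Suppose that $\alpha>2$ and the first entry attains the minimum in $F(S,\epsilon/4)$. Then $\eta\le(\epsilon/4)^\alpha/(C\bar dKh^3)$. Since $(K\gamma^2)^h\le K(4/\epsilon)^{\alpha-2}$, (7) again suffices.
- Otherwise $\eta S^{1/2-1/(2\alpha)}\le\epsilon/(C\bar dKh^3)$, and (8) suffices.

So the gap is at most $\epsilon$ when the conditions hold for both players. If a condition fails, its test rejects with probability at least $0.98$, and the certificate $1$ is always valid. This proves validity.

Under $M$, all tests accept with probability at least $0.98$. Lemma 6 then gives tightness with probability at least $1-0.02-0.04-0.02$. Each audit episode has at most $2h$ transitions, and $h\le1+H\log(4/\epsilon)$. The budget follows. □

**Theorem 8 (Lower bound).** *There are universal $c,S_0>0$ with the following property. Let $S\ge S_0$, $\epsilon\le1/100$, $\gamma\in[1/2,1)$, and $K=\max\{A,B\}\ge2$. There is a game with a one-model class of rank at most $\log_2S+1$ for which every sound $\epsilon$-certifier has budget at least*

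$$\frac{c\,F(S,48\epsilon)}{K\log^{13}S}.$$

*This holds even if validity is required only for block kernels of rank at most $\log_2S+1$.*

Section 6 proves the theorem.

**Corollary 9 (Minimax rate).** *Let $S$ be large and $\epsilon\le1/100$. Consider classes with $d=\lfloor\log_2S\rfloor+1$ and $\log|\mathcal M|\le\mathrm{polylog}\,S$.*

1. *For fixed $K$ and $\gamma$, the minimax budget is $F(S,\epsilon)$, up to factors polylogarithmic in $S/\epsilon$.*
2. *For $K=2$, $H\ge2\log S$, and $\epsilon=1/100$, the minimax budget is at least $cS/\log^{13}S$.*

*Proof.* For fixed $\alpha$, rescaling $\epsilon$ changes $F$ by a constant factor. In the second case, $\alpha\ge(H-1)\log2\ge\log S$, so both entries of the minimum in $F(S,48\epsilon)$ are at least $cS$. □

Under realizability, a one-model class needs no interaction. The lower bound is therefore entirely the cost of validity outside the class. In particular, no change of bonus, estimator, or exploration rule extends the state-independent guarantee of Anonymous (2027) to all true kernels of the same rank bound.

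**Theorem 10 (Sound envelopes).** *For every game and class as in Section 2 and every $\epsilon\le1/2$, there is a sound $\epsilon$-envelope certifier with budget $\mathfrak P\cdot S/\epsilon^2$. Conversely, let $S\ge S_0$, $A,B\ge2$, $\gamma\in[1/2,1)$, and $\epsilon\le1/100$. There is a game with a one-model class of rank at most five for which every such certifier has budget at least $cS/\epsilon^2$. This holds even if validity is required only for block kernels of rank at most five.*

Appendices A.3 and C.2 give the proof. When the first term of (1) dominates, the two rates differ by $\sqrt S$. The envelope must detect transition errors that a correlated policy can exploit even when no unilateral deviation can.

## 6 A Deviation Hidden from Adaptive Data

### 6.1 The construction

Assume $A=K$, exchanging the players if necessary. The minimizer's actions have no effect. In this section, $h$ denotes the depth of the construction.

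There are a start state, layers $X_0,\dots,X_{h-1}$ of $m$ states each, and absorbing states *win* and *lose*. The reward is $1-\gamma$ at *win* and zero elsewhere. Any surplus states lead to *lose*. The start state leads to a uniform state of $X_0$ with probability $\lambda$, and to *lose* otherwise. A *pass* is a trajectory from a uniform state of $X_0$ to absorption.

Under the model $P_0$, every action leads to a uniform state of the next layer. The last layer leads to *win* with probability $1/2$. The class is $\{P_0\}$.

For the alternative, set $p_t=K^{-t}$ and draw independently:

- a uniform subset $G_t\subseteq X_t$ of exactly $mp_t$ *good* states, so that $G_0=X_0$;
- a uniform key $k(x)\in[K]$ for each layer state;
- a uniform sign $\sigma(x)$ for each $x\in X_{h-1}$.

Let $u(x,a)=1$ if $x$ is good and $a=k(x)$, and let $u(x,a)=0$ otherwise. From $x\in X_{t-1}$ with $t<h$, the next state is uniform on $G_t$ if $u(x,a)=1$, and uniform on $X_t\setminus G_t$ otherwise. From the last layer, the probability of *win* is $\frac12+\frac14\sigma(x)u(x,a)$. These are block kernels of rank at most $2h+1$.

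A player who knows the keys reaches $G_{h-1}$ on every pass. A player who guesses reaches $G_t$ with probability $p_t$, which is exactly that set's share of its layer.

**Proposition 11 (Indistinguishability).** *Let $m$ exceed a universal constant, let $h\ge1$, and suppose that $K^h\le\sqrt m$ and $K^h$ divides $m$. Consider any adaptive experiment with*

$$n\le\frac{\sqrt m\,K^h}{\log^{12}m}$$

*passes. Its laws under $P_0$ and under the random alternative are within total variation $0.6$.*

Appendix B gives the proof.

### 6.2 Proof of Theorem 8

Appendix C.1 gives a rank-three game that requires budget $c\sqrt S/\epsilon^2$. It remains to obtain the second term of $F$, since we may then choose the harder of the two games. That term equals

$$\frac{\sqrt S}{48\epsilon}\min\{(48\epsilon)^{-\alpha},\sqrt S\}^{1-1/\alpha}.\tag{11}$$

Let $m_0=S/(2\log S)$. Let $h$ be the largest integer with $K^h\le\min\{(48\epsilon)^{-\alpha},\sqrt{m_0}\}$. If $h=0$, then (11) is at most $CK\sqrt{S\log S}/\epsilon$, and the rank-three game suffices.

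Otherwise choose $m\in[m_0,2m_0]$ divisible by $K^h$. Then $hm+3\le S$ and $2h+1\le\log_2S+1$. Set $\lambda=48\epsilon\gamma^{-h}$, which is at most one. A policy's value is $\lambda\gamma^{h+1}\ge24\epsilon$ times its probability of winning a pass.

With probability at least $0.99$, at least a third of $G_{h-1}$ has positive sign. The best policy then wins with probability at least $\frac12+\frac1{12}$. Any pair with gap at most $\epsilon$ therefore wins with probability at least $\frac12+\frac1{24}$. Under $P_0$, every pair wins with probability $\frac12$.

Given a certifier with budget $N$, build the following test.

1. Simulate the certifier, completing any pass that it abandons. Reject if it starts more than $100\lambda N$ passes.
2. Run its output for a sufficiently large constant number $C$ of additional passes.
3. Accept if $\widehat\Delta\le\epsilon$ and the winning frequency in these passes is below $\frac12+\frac1{48}$.

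Under $P_0$, tightness and the inequalities of Markov and Hoeffding give acceptance probability at least $0.88$. Under the alternative, acceptance requires a false certificate, too few positive signs, or a sampling error. Its probability is at most $0.12$.

Proposition 11 therefore forces $100\lambda N+C>\sqrt mK^h/\log^{12}m$, and so

$$N\ge\frac{c\sqrt m\,(K\gamma)^h}{\epsilon\log^{12}S}.$$

Finally, $(K\gamma)^h=(K^h)^{1-1/\alpha}$. By maximality of $h$, $K^h$ is within a factor $K\sqrt{2\log S}$ of the minimum in (11). This proves the theorem. □

## 7 Scope and Extensions

The bounds determine the exponents of $S$ and $\epsilon$ when logarithmic rank is allowed. They do not determine the polynomial factors in $d$, $K$, and $H$, or whether $\log|\mathcal M|$ must enter multiplicatively. The construction uses rank proportional to its depth, so the rate under a promise of constant true rank remains open.

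Tightness is required only under exact realizability. The certifier enumerates the class and plans exactly, and we make no computational claim. The envelope lower bound assumes a center in $\mathcal M$, as in the algorithms of Anonymous (2027). All lower bounds concern resets to $d_0$ and do not cover simulators that can return to chosen states.

## 8 Conclusion

A Nash certificate can be made valid for every environment at the rate (1), and this rate is unavoidable at logarithmic rank, up to the stated factors. When $K\gamma^2>1$, multistep deviations determine the cost until the accuracy is very fine. A sound policy-uniform envelope has the larger rate $S/\epsilon^2$.

## A Complete Proofs of the Upper Bounds

### A.1 Hellinger inequalities

Inequality (4) follows from $p\le2q+2(\sqrt p-\sqrt q)^2$.

The left side of (5) is $D(p_Xp_{Y|X},p_Xq_{Y|X})$. Apply the triangle inequality for $\sqrt D$ through $q_{XY}$, and use $D(p_X,q_X)\le D(p_{XY},q_{XY})$.

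For (6), consider a point with $p>(1+1/h)q$. There, $(\sqrt p+\sqrt q)/(\sqrt p-\sqrt q)\le h(1+\sqrt2)^2\le6h$. Hence $p-q\le6h(\sqrt p-\sqrt q)^2$, and summing proves (6).

The next lemma is a form of Hellinger subadditivity (see Foster et al., 2024). We include a proof.

**Lemma 12 (Transcript comparison).** *For an experiment with $N$ transitions and joint actions $z_t$, its laws under kernels $P$ and $M$ satisfy*

$$\mathrm{TV}^2\le8\,\mathbb E_P\sum_{t<N}D\big(P(\cdot|s_t,z_t),M(\cdot|s_t,z_t)\big).$$

*Proof.* Work under $P$. Let $R_t$ be the square root of the likelihood ratio of $M$ to $P$, and write $R_{t+1}=R_tW_t$. If $D_t$ is the $t$-th summand, then conditionally $\mathbb EW_t=1-D_t$ and $\mathbb EW_t^2\le1$.

Let $f(x)=(1-x)_+^2$. For $x\le1$, we have $\mathbb Ef(xW_t)\le\mathbb E(1-xW_t)^2\le f(x)+2D_t$. For $x>1$, we have $\mathbb Ef(xW_t)\le\mathbb Ef(W_t)\le2D_t$. Thus $\mathbb Ef(R_N)\le2\mathbb E\sum_tD_t$. Finally, $\mathrm{TV}=\mathbb E(1-R_N^2)_+\le2\sqrt{\mathbb Ef(R_N)}$. □

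### A.2 Proof of Lemma 6

We use model elimination with a volume argument, in the manner of Sun et al. (2019). Pad each episode to exactly $T$ transitions, and set

$$\beta=\frac1{20000\,nTJ},\quad R=1+\left\lceil\bar d\log_2\frac{2\bar d}\beta\right\rceil,\quad\Lambda=\log(100R|\mathcal M|),\quad k=\left\lceil\frac{3\bar d\Lambda}\beta\right\rceil.$$

Let $x_M$ be the true law of the starting state of a uniformly chosen transition of $E_M$. It can be sampled with fewer than $T$ transitions.

Start with $\mathcal V=\mathcal M$. In round $i\le R$, choose any $M_i\in\mathcal V$.

- Return $M_i$ if every model in $\mathcal V$ gives $E_{M_i}$ a law within total variation $0.04$ of its law under $M_i$.
- Otherwise draw $k$ independent triples $(s,z,s')$ with $s\sim x_i:=x_{M_i}$ and $z$ uniform. Delete each model whose log likelihood on these triples is more than $\Lambda$ below the maximum over $\mathcal V$.

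After $R$ rounds, return any model. The budget is at most $RkT$, which has the stated form.

Now suppose $P^\star\in\mathcal M$. Define $e_M(s)=J^{-1}\sum_zD(P^\star(\cdot|s,z),M(\cdot|s,z))\in[0,1]$. In round $i$, the likelihood ratio $L_M$ of $M$ to $P^\star$ satisfies

$$\mathbb EL_M\le1,\qquad\mathbb E\sqrt{L_M}\le e^{-k\langle x_i,e_M\rangle}.$$

By Markov's inequality and a union bound, with probability at least $0.98$, all models and rounds satisfy

$$\log L_M\le\Lambda,\qquad\tfrac12\log L_M\le\Lambda-k\langle x_i,e_M\rangle.$$

On this event the truth is never deleted. Every survivor of round $i$ has $\log L_M\ge-\Lambda$, and hence $\langle x_i,e_M\rangle\le\beta/(2\bar d)$. It remains to show that some round returns.

If round $i$ does not return, some $M'\in\mathcal V$ gives $E_{M_i}$ a law more than $0.02$ from its true law. Lemma 12 and the survival of $M'$ give

$$\langle x_i,e_{M'}\rangle\ge\beta,\qquad\langle x_j,e_{M'}\rangle\le\frac\beta{2\bar d}\quad(j<i).\tag{12}$$

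All $x_i$ lie in the span of $d_0$ and the rows of $P^\star$, which has dimension at most $\bar d$. Let $\mathbb B$ be the unit $\ell_1$ ball of this space. Let $\Delta_i$ be the largest absolute determinant of a basis chosen from $\frac\beta{2\bar d}\mathbb B\cup\{x_1,\dots,x_i\}$.

Expand $x_i$ in a basis attaining $\Delta_{i-1}$. By (12), some coefficient has absolute value at least two, so $\Delta_i\ge2\Delta_{i-1}$. Since every $x_j$ lies in $\mathbb B$, we also have $\Delta_i\le(2\bar d/\beta)^{\bar d}\Delta_0$. Fewer than $R$ rounds can therefore fail to return. □

### A.3 Upper bound in Theorem 10

Take $h$ as in Section 3. Let an episode of $E_M$ run the joint-policy roll-in of Lemma 3 and then take one uniform joint action. Fit $M$ by Lemma 6. Test the law of $(s,z,s')$ with tolerance $\eta=\epsilon^2/(512h\bar dJ)$ and error $0.02$. By Lemma 5, this takes $O(S\sqrt J/\eta)$ episodes.

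Suppose that the two laws have $D\le\eta$. Apply Lemma 12 to the first $h$ transitions of any $\kappa$, with the expectation taken under $M$. Lemma 3 and (5) give

$$|v^\kappa_{P^\star,r}-v^\kappa_{M,r}|\le\gamma^h+\sqrt{32h\bar dJ\eta}\le\epsilon/2.$$

Return $M$, its saddle pair, and $b=0$. Set $\zeta=\epsilon/2$ if the test accepts, and $\zeta=1$ otherwise. Validity and tightness follow as in Theorem 7. □

## B Proof of Proposition 11

By conditioning on its random seed, we may assume that the experiment is deterministic. We may also assume that it makes exactly $n$ passes. Write $\ell=\log m$ and $p=p_h=K^{-h}$. The hypotheses give

$$h\le\ell,\qquad p\ge m^{-1/2},\qquad\frac nm\le\frac{pn}{\sqrt m}\le\ell^{-12}.\tag{13}$$

All $o(1)$ terms tend to zero as $m\to\infty$, uniformly in the other parameters.

The proof has three parts. The observed transitions usually form a forest with small components. On such a forest, the alternative predicts the next observation almost as $P_0$ does. A stopped martingale then sums the prediction errors.

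### B.1 Regular transcripts

A transcript $\tau$ may end within a pass. Its graph has the visited layer states as vertices and the observed transitions between layers as edges. A repeated edge counts as a cycle. For a component $U$, let $|U|$ be the number of passes that meet it. Let $c_i=|U|$ for the component containing pass $i$.

Call $\tau$ *regular* if its graph is a forest and

$$\sum_{i:\,c_i\ge2}32^{c_i}\le\frac{\ell^2n^2}m.\tag{14}$$

Prefixes of regular transcripts are regular. By (13), a regular transcript satisfies

$$\sum_i32^{c_i}\le33n,\qquad|U|\le\ell\ \text{ for every }U.\tag{15}$$

Each component then has at most $\ell$ vertices per layer and at most $\ell^2$ vertices in total.

**Lemma 13 (Regularity).** *Under $P_0$, the full transcript is regular with probability $1-o(1)$.*

*Proof.* Under $P_0$, the layer states of all passes are independent and uniform, whatever the actions.

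The bipartite incidence graph of passes and visited states has the same cycle rank as the transcript graph. Indeed, they have the same number of components and the same difference between edge and vertex counts. The expected number of incidence cycles is at most $\sum_{k\ge2}n^k(hm)^km^{-2k}=o(1)$.

If $c_i\ge k$, there is a tree on $k$ passes that contains pass $i$, with each edge labeled by a layer where its two passes coincide. Cayley's formula gives

$$\Pr(c_i\ge k)\le\binom{n-1}{k-1}k^{k-2}(h/m)^{k-1}\le(ehn/m)^{k-1}.$$

The left side of (14) therefore has expectation at most $Chn^2/m$. Markov's inequality completes the proof. □

### B.2 The likelihood on a forest

Let $g(x)$ indicate that $x$ is good, and call $(g(x),k(x))$ the *label* of $x$. An edge $(x,a,x')$ into layer $t$ has likelihood ratio

$$w=\frac{u\,g(x')}{p_t}+\frac{(1-u)(1-g(x'))}{1-p_t}=1+\bar u\,\bar g(x'),\tag{16}$$

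where $u=u(x,a)$ and

$$\bar u=\frac{u-p_t}{\sqrt{p_t(1-p_t)}},\qquad\bar g(x')=\frac{g(x')-p_t}{\sqrt{p_t(1-p_t)}}.$$

Let $\Pi$ be the law of independent labels, with uniform keys and with $g\sim\mathrm{Bernoulli}(p_t)$ on $X_t$. Under $\Pi$, both $u$ and $g(x')$ in (16) are $\mathrm{Bernoulli}(p_t)$. Thus $w$ integrates to one over the label of either endpoint.

For a tree component $U$, define $Q_U=\Pi_U\prod_{e\in U}w_e$. Integrating out leaves shows that **$Q_U$ is a probability law with the same one-vertex marginals as $\Pi$.**

Encode each final outcome by $y=\pm1$. Averaging over signs, the outcomes in $U$ contribute the factor

$$O_U=\mathbb E_\sigma\prod_{(x,a,y)}\Big(1+\tfrac12y\,\sigma(x)u(x,a)\Big)\in[2^{-|U|},2^{|U|}].$$

It equals one unless some outcome has $u=1$, an event of $Q_U$-probability at most $|U|p$. With norms taken under $Q_U$,

$$\|O_U-1\|_1\le4^{|U|}p,\qquad\|O_U-1\|_2^2\le8^{|U|}p.\tag{17}$$

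The actual prior is $\Pi$ conditioned on $|G_t|=mp_t$ for every $t$. Suppose that $v_t$ states of layer $t$ have been visited and that $N_t$ of them are good. With $Q=\bigotimes_UQ_U$, the likelihood ratio of the random alternative to $P_0$ is

$$L(\tau)=\mathbb E_Q\Big[\prod_UO_U\prod_{t=1}^{h-1}R_t\Big],\qquad R_t=\frac{\Pr[\mathrm{Bin}(m-v_t,p_t)=mp_t-N_t]}{\Pr[\mathrm{Bin}(m,p_t)=mp_t]}.\tag{18}$$

The posterior of the visited labels is $Q$ reweighted by this integrand. Adaptivity adds no factor, because the actions are functions of the transcript.

### B.3 One-step predictions

Let $1+Z$ be the ratio of the conditional probabilities of the next observation under the random alternative and under $P_0$. At the start of a pass, $Z=0$.

**Lemma 14 (Prediction bounds).** *Let $\tau$ be regular with $L(\tau)\ge1/2$, and let $U$ be the component of the current state.*

*(a) If the next observation is a state $x'$ in the following layer, then $|Z(x')|\le C4^{|U|}$ for every $x'$, and*

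$$\frac1m\sum_{x'\notin U}Z(x')^2\le C\ell^{10}\,32^{|U|}\,\frac{p^2n+1}m.$$

*(b) If the next observation is a final outcome, then $Z=0$ when $|U|=1$, and $|Z|\le C4^{|U|}p$ otherwise.*

*Proof.* **Step 1: the posterior is balanced.** Set $\xi^2=100(pn+\ell^2)$ and $\beta=16\xi^2/m$. By (13), $\beta\le p\ell^{-6}$ for large $m$. In particular, $\xi^2\le mp_t$.

The denominator of $R_t$ is the probability of a binomial mode, so it is at least $1/(m+1)$. If $|N_t-v_tp_t|>\xi\sqrt{mp_t}$, Bernstein's inequality bounds the numerator by $2e^{-\xi^2/3}$. By (15) and (17), $\mathbb E_Q\prod_UO_U\le e^{33pn}$. Equation (18) therefore gives

$$\Pr\big[\exists t:|N_t-v_tp_t|>\xi\sqrt{mp_t}\ \big|\ \tau\big]\le4(m+1)^he^{33pn-\xi^2/3}\le m^{-2}.\tag{19}$$

**Step 2: two components are nearly independent.** Let $U'$ be another component, a single unvisited state, or the empty set. In the last two cases, set $|U'|=0$, $O_{U'}=1$, and $Q_{U'}=\Pi_{U'}$.

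Condition on the labels of all visited states outside $U\cup U'$. At least $m/2$ states of layer $t\ge1$ remain unconditioned. Let $q_t$ be the fraction of these that are good; the conditioning determines it. Call the conditioning *balanced* if

$$(q_t-p_t)^2\le\beta p_t\qquad\text{for every }t\ge1.$$

Outside the event in (19), we have $|q_t-p_t|\le2(\xi\sqrt{mp_t}+2\ell)/m\le\sqrt{\beta p_t}$. The conditioning is thus balanced with posterior probability at least $1-m^{-2}$.

Fix a balanced conditioning. Under the conditional prior, the good indicators in $U\cup U'$ are drawn without replacement within each layer. Each layer has at most $2\ell$ draws and at least $\sqrt m/4$ remaining states of each kind. Replacing these draws by independent $\mathrm{Bernoulli}(q_t)$ variables changes every joint probability by a factor $1+O(\ell^3/\sqrt m)$.

For $x\in X_t$, let $\theta_x$ be the density of $\mathrm{Bernoulli}(q_t)$ relative to $\mathrm{Bernoulli}(p_t)$, evaluated at $g(x)$. Set $\theta_x=1$ on $X_0$, and let $\theta_U=\prod_{x\in U}\theta_x$. Balance gives $|\theta_x-1|\le\ell^{-3}$ and $\|\theta_x-1\|_2^2\le2\beta$. Consequently,

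$$\tfrac12\le\theta_U\le2,\qquad\|\theta_U-1\|_2\le2\ell^2\sqrt{2\beta}.\tag{20}$$

Let $\widetilde Q_U$ be the probability law proportional to $Q_UO_U\theta_U$, and define $\widetilde Q_{U'}$ likewise. The conditional posterior on $U\cup U'$ has density $1+O(\ell^3/\sqrt m)$ relative to $\widetilde Q_U\otimes\widetilde Q_{U'}$. Also, $\widetilde Q_U\le4^{|U|+1}Q_U$.

**Step 3: each component has small bias.** Let $f$ have mean zero and variance one under $Q_U$. Cauchy–Schwarz gives

$$|\mathbb E_{\widetilde Q_U}f|\le2^{|U|+1}\|O_U\theta_U-1\|_2.$$

By (17), (20), and $\beta\le p$,

$$(\mathbb E_{\widetilde Q_U}f)^2\le\begin{cases}C\ell^432^{|U|}p,&U\text{ a component},\\ C\ell^4\beta,&U\text{ an unvisited state}.\end{cases}\tag{21}$$

In both cases, $\mathbb E_{\widetilde Q_U}|f|\le4^{|U|+1}$.

**Step 4: the predictions.** By (16), $Z(x')=\mathbb E[\bar u\,\bar g(x')\mid\tau]$. For $x'\notin U$, let $U'$ be its component, or $\{x'\}$ if it is unvisited. Apply (21) to $\bar u$ on $U$ and to $\bar g(x')$ on $U'$.

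The density error in Step 2 adds at most $C\ell^34^{|U|+|U'|}/\sqrt m$ to $|Z(x')|$. Unbalanced conditionings add at most $m^{-3/2}$, since $|\bar u\bar g|\le1/p$. Using $p^2\ge1/m$, we obtain

$$Z(x')^2\le\begin{cases}C\ell^832^{|U|+|U'|}p^2,&x'\text{ visited},\\ C\ell^832^{|U|}(p\beta+1/m),&x'\text{ unvisited}.\end{cases}$$

By (15), the sum of $32^{|U'|}$ over visited states $x'$ in one layer is at most $33n$. Also, $p\beta\le C(p^2n+\ell^2)/m$. This proves the second bound in (a).

Next take $U'$ empty. If the current state $x$ lies in $X_{t-1}$, Step 2 gives

$$\mathbb E[u(x,a)\mid\tau]\le C4^{|U|}p_t+m^{-2}\le C4^{|U|}p_t.\tag{22}$$

Since $0\le w\le u/p_t+2$, the first bound in (a) follows.

For a final outcome, $Z=\frac y2\mathbb E[\sigma(x)u(x,a)\mid\tau]$. If $|U|=1$, no earlier outcome involves $\sigma(x)$, so $Z=0$. Otherwise (22) with $t=h$ proves (b). □

### B.4 Summing the errors

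Work under $P_0$, and index the observations so that $L_j=L_{j-1}(1+Z_j)$ with $L_0=1$. Call step $j$ *live* if the preceding transcript is regular and $L_i\in[1/2,2]$ for all $i<j$. Let $Z_j'=Z_j$ if the step is live and does not close a cycle, and let $Z_j'=0$ otherwise. Put

$$W_k=\sum_{j\le k}L_{j-1}Z_j'.$$

Apply (14) and (15) to the transcript before the last live step. Components only grow, so two bounds hold on every sample path:

- The sum of $32^{|U|}$ over live steps, excluding starts of passes, is at most $33hn$.
- The sum of $32^{|U|}$ over live outcome steps with $|U|\ge2$ is at most $\ell^2n^2/m$.

Each $Z_j$ has conditional mean zero. A cycle closes only when the next state is one of at most $|U|$ states in $U$. By Lemma 14(a), the conditional mean of $Z_j'$ is at most $C|U|4^{|U|}/m$ in absolute value. The total absolute drift of $W$ is thus at most $Chn/m=o(1)$.

By Lemma 14 and (13), the sum of the conditional variances is at most

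$$C\ell^{11}\,\frac{p^2n^2+n}m=O(1/\ell).$$

Doob's maximal inequality gives $\max_k|W_k|<1/2$ with probability $1-o(1)$.

Intersect this event with the event of Lemma 13. By induction, every step is then live and $L_k=1+W_k$. The final likelihood ratio $L$ is therefore at least $1/2$ with probability $1-o(1)$. Hence

$$\mathrm{TV}=1-\mathbb E_{P_0}\min\{1,L\}\le\tfrac12+o(1),$$

which is at most $0.6$ for large $m$. □

## C Two Lower Bounds from Random Signs

Both constructions use the second-moment method of Paninski (2008). Let $\omega$ be uniform on a finite set, and let $y=\pm1$. Under the null, $y$ is an independent fair sign. Under the alternative, $\mathbb E[y\mid\omega]=\Delta\sigma(\omega)$ for a random sign function $\sigma$. If $\sigma'$ is an independent copy of $\sigma$, then $n$ samples satisfy

$$1+\chi^2=\mathbb E(1+\Delta^2\langle\sigma,\sigma'\rangle)^n\le\mathbb E\,e^{n\Delta^2\langle\sigma,\sigma'\rangle},\qquad\mathrm{TV}\le\tfrac12\sqrt{\chi^2},\tag{23}$$

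where $\langle\sigma,\sigma'\rangle=\mathbb E_\omega[\sigma\sigma']$.

For either player, let $\mathrm{sg}(a)=1$ for action 1 and $\mathrm{sg}(a)=-1$ for every other action. Rewards, absorbing states, and surplus states are as in Section 6.

### C.1 The first term in Theorem 8

The start state leads to a uniform state $x$ among $m=S-3$ states. Under $P_0$, every action at $x$ wins with probability $1/2$. Under the alternative, action $a$ wins with probability $(1+\Delta\,\mathrm{sg}(a)\sigma(x))/2$, where the signs are independent and $\Delta=16\epsilon$. These are block kernels of rank at most three.

The action only flips the sign of the outcome, so an adaptive experiment can be simulated from the samples in (23). There, $1+\chi^2\le\exp(n^2\Delta^4/(2m))$. Thus $\mathrm{TV}<1/2$ whenever $n\le\sqrt m/\Delta^2$.

The value is $\gamma^2\ge1/4$ times the winning probability. Under the alternative, a pair with gap at most $\epsilon$ therefore wins with probability at least $1/2+\Delta/4$.

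Run a certifier of budget $N$, and then run its output for $C/\Delta^2$ further passes. Accept if $\widehat\Delta\le\epsilon$ and the winning frequency is below $1/2+\Delta/8$. The acceptance probability is at least $0.89$ under $P_0$ and at most $0.11$ under the alternative. Hence $N+C/\Delta^2>\sqrt m/\Delta^2$, which gives $N\ge c\sqrt S/\epsilon^2$ for $S\ge S_0$. □

### C.2 Lower bound in Theorem 10

**Construction.** Let $m=\lfloor(S-3)/3\rfloor$. The start state leads to a uniform state $x$ in a first layer of $m$ states. Under $P_0$, every joint action at $x$ leads to a uniform state $(i,y)\in[m]\times\{\pm1\}$ in a second layer. There the players play matching pennies: the joint action $(a,a')$ leads to *win* if $\mathrm{sg}(a)=\mathrm{sg}(a')$, and to *lose* otherwise.

For the alternative, draw independent uniform sign vectors $f$ and $g$, set $\Delta=80\epsilon$, and change only the middle transition:

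$$P\big((i,y)\mid x,a,a'\big)=\frac{1+\Delta\,\mathrm{sg}(a)f(x)g(i)\,y}{2m}.$$

Every row mixes five distributions with disjoint supports. They are the uniform laws on the first layer, on $\{y=g(i)\}$, and on $\{y=-g(i)\}$, and the two absorbing point masses.

Let $\upsilon$ be the policy that is uniform on actions 1 and 2 at every state. If either player uses $\upsilon$, the value is $v_0=\gamma^3/2$ under all of these kernels. Thus $(\upsilon,\upsilon)$ is an exact equilibrium throughout.

**Every tight envelope is false.** The class is $\{P_0\}$. Consider any output with $\widehat\Delta\le\epsilon$. Substituting $\upsilon$ for both deviations in (3) gives

$$v^{\upsilon,\nu}_{P_0,b}+2\zeta\le\epsilon.$$

Define a stationary joint policy $\kappa$ that always draws $a'$ from $\nu$ and chooses $a\in\{1,2\}$ as follows.

- At a first-layer state $x$, it takes $\mathrm{sg}(a)=f(x)$.
- At a second-layer state $(i,y)$, it takes $\mathrm{sg}(a)=y\,g(i)\,\mathrm{sg}(a')$.
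- Elsewhere it draws $a$ from $\upsilon$.

In each of the two layers, $\kappa\le2(\upsilon\times\nu)$, and each layer is visited once. Hence $v^\kappa_{P_0,b}\le4v^{\upsilon,\nu}_{P_0,b}$. The policy $\kappa$ wins exactly when $y=g(i)$, so

$$v^\kappa_{P_0,r+b}+\zeta\le v_0+4\epsilon,\qquad v^\kappa_{P,r}=v_0+\frac{\gamma^3\Delta}2\ge v_0+5\epsilon.$$

Thus (2) fails under every alternative. A sound envelope certifier must therefore report $\widehat\Delta\le\epsilon$ with probability at least $0.9$ under $P_0$, and with probability at most $0.1$ under each alternative.

**Indistinguishability.** The action again only flips a sign, so (23) applies with $\omega=(x,i)$ and $\sigma(\omega)=f(x)g(i)$. Here $\langle\sigma,\sigma'\rangle=TT'/m^2$, where $T$ and $T'$ are independent sums of $m$ fair signs. For $n\le m/(2\Delta^2)$, the standard sub-Gaussian moment bounds give

$$1+\chi^2\le\mathbb E\exp\left(\frac{n^2\Delta^4T^2}{2m^3}\right)\le\left(1-\frac{n^2\Delta^4}{m^2}\right)^{-1/2}\le\frac2{\sqrt3}.$$

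Then $\mathrm{TV}\le0.2$, which is less than the required difference of $0.8$. The budget must exceed $m/(2\Delta^2)\ge cS/\epsilon^2$. □
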